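# A Risk Comparison of Ordinary Least Squares vs Convex Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhillon, Foster, Kakade and Ungar proved that least squares on the leading principal components never has more than 4 times the risk of ridge regression. We determine how far this extends to other penalties. Least squares is given the best subset of the $p$ features and the best principal component cutoff for that subset. It is compared with regression under an even, convex, coordinatewise penalty. The worst-case risk ratio is exactly 2 for ridge and of order $\sqrt{\log p}$ for the Lasso. For every other penalty, including the elastic net, it is of order $p$, the largest order possible. In particular, the Lasso can beat the ideal subset oracle by an unbounded factor, but on no design by more than $O(\sqrt{\log p})$.

## 1. Introduction

Let $X$ be a fixed $n\times p$ matrix with columns $x_1,\dots,x_p$. We observe
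$$Y=\theta+\epsilon,\qquad \theta=X\beta,\qquad \epsilon\sim N(0,\sigma^2I_n).$$
The risk of a fitted vector $\hat\mu=\hat\mu(Y)$ is
$$\mathrm{Risk}(\hat\mu)=\mathbb E\|\hat\mu-\theta\|^2 .$$
Only ratios of risks will matter, so we omit the usual factor $1/n$ and rescale to make $\sigma=1$. Least squares on a fixed subspace, with orthogonal projection $P$, has
$$\mathrm{Risk}(PY)=\underbrace{\operatorname{rank}P}_{\text{variance}}+\underbrace{\|(I-P)\theta\|^2}_{\text{squared bias}}.\tag{1}$$

Dhillon et al. (2013) used (1) to show that the ridge penalty can be replaced by a principal component subspace at the cost of a factor 4. Later instance-wise comparisons treat gradient descent (Ali et al., 2019; Wu et al., 2025) and, in random design, all monotone spectral filters (Kim et al., 2026). These estimators are linear in $Y$. We ask which convex penalties can be replaced by a subspace, and at what cost.

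### 1.1 The Risk of Penalized Regression

A *penalty* is an even convex function $\rho:\mathbb R\to[0,\infty)$ that vanishes at $0$ but not everywhere. For $\lambda>0$, put
$$\hat\beta\in\arg\min_b\Big\{\tfrac12\|Y-Xb\|^2+\lambda\sum_j\rho(b_j)\Big\},\qquad \hat\mu=X\hat\beta,\qquad R=\mathrm{Risk}(\hat\mu).$$
Monotonicity of subgradients gives
$$\|\hat\mu(Y)-\hat\mu(Y')\|^2\le\langle \hat\mu(Y)-\hat\mu(Y'),\,Y-Y'\rangle.\tag{2}$$
So the fit is unique and 1-Lipschitz in $Y$. It is also odd in $Y$. These properties put a floor under the risk.

**Lemma 1.** *For every penalty, $R\ge\frac1{16}\min\{\|\theta\|^2,1\}$.*

For the Lasso, $\rho(b)=|b|$, much more is true. Call $X$ *regular* if, for every $r\in\mathbb R^n$, the columns with $|\langle x_j,r\rangle|=\lambda$ are linearly independent. This makes $\hat\beta$ unique. The main theorem will not assume it. Let $S$ be the support of $\hat\beta$, and define
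$$K=\sum_j\hat\beta_j^2\,x_jx_j^\top,\qquad \ell=\log(3+3p/R).$$

**Lemma 2.** *For the Lasso on a regular design $X\neq0$, at every $\beta$ and $\lambda$,*
$$\text{(a)}\quad \mathbb E|S|\le16\,\ell R,\qquad\qquad\text{(b)}\quad \mathbb E\operatorname{tr}\big[K(I+K)^{-1}\big]\le4R.$$

Part (b) is the main tool. The Lasso may select more features than its risk would suggest, by the factor $\ell$ in (a). However, ridge regression on the rescaled features $\hat\beta_jx_j$ has on average at most $4R$ degrees of freedom, with no logarithm. Both lemmas are proved in the appendix.

## 2. Ordinary Least Squares with PCA on a Subset

For $T\subseteq\{1,\dots,p\}$ and $\tau>0$, let $P_{T,\tau}$ project onto the eigenvectors of $X_TX_T^\top$ with eigenvalue at least $\tau$. When $T$ contains all the features, $P_{T,\tau}Y$ is the PCA-OLS estimator of Dhillon et al. For small $\tau$, it is ordinary least squares on $T$, whose projection we denote by $P_T$. Selection followed by PCA is also the form of supervised principal components (Bair et al., 2006).

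An oracle that knows $\beta$ attains
$$\mathrm{Ideal}(X,\beta)=\min_{T,\tau}\mathrm{Risk}(P_{T,\tau}Y).$$
Restricted to the projections $P_T$, this is the usual benchmark for feature selection (Donoho and Johnstone, 1994; Foster and George, 1994). Its worst-case risk inflation relative to $\rho$ is
$$\Gamma_p(\rho)=\sup\frac{\mathrm{Ideal}(X,\beta)}{R},$$
where the supremum is over all $n$, $X\in\mathbb R^{n\times p}$, $\beta$ and $\lambda$ with $R>0$. The theorem of Dhillon et al. gives $\Gamma_p\le4$ for ridge.

**Theorem 3 (Three Orders of Risk Inflation).** *Let $p\ge3$.*

*(i) If $\rho$ is a multiple of $b^2$, then $\Gamma_p(\rho)=2$.*

*(ii) If $\rho$ is a multiple of $|b|$, then*
$$(1-o(1))\sqrt{2\log p}\ \le\ \Gamma_p(\rho)\ \le\ 25\sqrt{\log(51p)},$$
*where $o(1)\to0$ as $p\to\infty$. More precisely, every instance with $R>0$ satisfies*
$$\min_T\mathrm{Risk}(P_TY)\le25\,R\sqrt{\log(3+3p/R)}.\tag{3}$$

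*(iii) For every other penalty, $\ p/2\le\Gamma_p(\rho)\le16p$.*

*All three lower bounds hold for designs whose columns have equal norms.*

Part (i) is a small refinement of the argument of Dhillon et al. The substance is in (ii) and (iii).

The closest earlier result to (ii) is that of Johnson et al. (2015). They show that, on orthogonal designs, tuned hard thresholding is within a constant factor of the Lasso. Belloni and Chernozhukov (2013) show that refitting on the Lasso's support preserves its rates under eigenvalue conditions. Lederer (2013) gives error bounds for refitting on arbitrary designs. The lower bounds on the Lasso's error in Dalalyan et al. (2017) and van de Geer (2018) concern particular designs or sufficiently large coefficients. Inequality (3) compares the actual risks, with no condition on the design, the signal or the tuning.

**Proof.** We prove (i) and the upper bounds here. The other two lower bounds are the examples of Section 3.

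*Ridge.* Absorb constants into $\lambda$, so that $\rho(b)=b^2/2$. Let $\lambda_j$ be the nonzero eigenvalues of $XX^\top$, and let $\theta_j$ be the coordinates of $\theta$ along the eigenvectors. With $s_j=\lambda_j/(\lambda_j+\lambda)$,
$$R=\sum_j\big[s_j^2+(1-s_j)^2\theta_j^2\big].$$
Keep all the features and draw $\tau$ with $\Pr(\tau\le x)=x^2/(x^2+\lambda^2)$. Component $j$ is then kept with probability
$$\frac{s_j^2}{s_j^2+(1-s_j)^2}\le2s_j^2.$$
Likewise, it is dropped with probability at most $2(1-s_j)^2$. Averaging (1) over $\tau$ gives $\mathrm{Ideal}\le2R$. Equality holds for $X=I_p$, $\beta=(1,\dots,1)$ and $\lambda=1$, where $\mathrm{Ideal}=p$ and $R=p/2$.

*Any penalty.* The empty model and the full model give $\mathrm{Ideal}\le\min\{\|\theta\|^2,p\}$. By Lemma 1, this is at most $16pR$.

*The Lasso.* First suppose that $X$ is regular. We thin the support by determinantal sampling. Condition on $Y$, and let $U$ have columns $\hat\beta_jx_j$ for $j\in S$. Then $K=UU^\top$ and $\hat\mu=U\mathbf 1$. Fix $\alpha\in(0,1]$, and draw $T\subseteq S$ with probability proportional to $\det(U_T^\top U_T/\alpha)$. Then
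$$\mathbb E_TP_T=K(K+\alpha I)^{-1}.\tag{4}$$
This identity is known (see Dereziński et al., 2020), and a short proof is in the appendix. It gives
$$\mathbb E_T\|(I-P_T)\hat\mu\|^2=\alpha\,\mathbf 1^\top U^\top(UU^\top+\alpha I)^{-1}U\mathbf 1\le\alpha|S|.$$
Since $\alpha\le1$, it also gives
$$\mathbb E_T|T|=\operatorname{tr}\big[K(K+\alpha I)^{-1}\big]\le\frac1\alpha\operatorname{tr}\big[K(I+K)^{-1}\big].$$

For every realization of $Y$ and $T$, equation (1) shows that the left side of (3) is at most
$$\|(I-P_T)\theta\|^2+|T|\le2\|\hat\mu-\theta\|^2+2\|(I-P_T)\hat\mu\|^2+|T|.$$
Taking expectations and applying Lemma 2,
$$\min_T\mathrm{Risk}(P_TY)\le R\,\big(2+32\alpha\ell+4/\alpha\big).$$
Choose $\alpha=(8\ell)^{-1/2}$. As $\ell\ge1$, the bracket equals $2+16\sqrt{2\ell}\le25\sqrt\ell$. This is (3).

For a general $X$, replace $x_j$ by $x_j/d_j$, with every $d_j$ close to 1. The projections $P_T$ do not change. For each linearly dependent set $E$ of columns, fix a nontrivial relation $\sum_{j\in E}c_jx_j=0$. If $|\langle x_j,r\rangle|=\lambda d_j$ for all $j\in E$, then $\sum_{j\in E}\pm c_jd_j=0$ for some choice of signs. So the rescaled design is regular whenever $d$ avoids finitely many hyperplanes.

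Let $d\to\mathbf 1$ through such values, with $\theta$ fixed. For each $Y$, the minimizers stay bounded, and their limit points solve the original problem. Hence the fits converge. Their norms are at most $\|Y\|$, so the risks converge too, and (3) passes to the limit.

Finally, if $\|\theta\|\le1$, then Lemma 1 gives $\mathrm{Ideal}\le\|\theta\|^2\le16R$. Otherwise $R\ge1/16$, so $\ell\le\log(51p)$. ∎

The upper bounds do not depend on having an oracle. Among the finitely many projections $P_{T,\tau}$, let $\hat P$ minimize $\|PY-\hat\mu\|$. This choice uses only the data. For any fixed competitor $P$,
$$\|\hat PY-\theta\|\le\|PY-\theta\|+2\|\hat\mu-\theta\|.$$
Therefore $\mathrm{Risk}(\hat PY)\le(\sqrt{\Gamma_p(\rho)}+2)^2R$. For the Lasso, (3) lets us search over the $P_T$ alone. So there is a feature selection rule whose least squares fit is within $O(\sqrt{\log p})$ of the Lasso on every design. We make no claim that it is efficient to compute.

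## 3. Examples

**The Lasso can beat the oracle by a factor $(1-o(1))\sqrt{2\log p}$.**

In this example the signal is an average of many interchangeable features. The Lasso picks about $k$ of them, those whose noise exceeds a level $t$, and gives each a coefficient of order $1/t$. Its risk is of order $k/t^2$. Least squares pays a full unit of variance per feature, and its best compromise costs order $k/t$. Dalalyan et al. (2017) used a similar design for the opposite purpose of making the Lasso slow.

Let $N=p-2$, fix $\delta\in(0,1)$, and let $p\to\infty$. With $Z\sim N(0,1)$, set
$$t=\sqrt{(2-\delta)\log N},\qquad\lambda=2\sqrt{\log N},\qquad a_i=N\,\mathbb E(Z-t)_+^i,\qquad M=(1-\delta)a_1.$$
If $\varphi$ is the normal density, then
$$\mathbb E(Z-t)_+^i=\varphi(t)\int_0^\infty x^ie^{-tx-x^2/2}\,dx\sim \frac{i!\,\varphi(t)}{t^{i+1}}.$$
So $a_i=N^{\delta/2+o(1)}$ for each fixed $i$, and $a_2\sim2a_1/t$.

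The design has two orthogonal blocks.

- The first lies in $\mathbb R^{N+1}$. Its columns are $x_j=e_0+e_j$ for $1\le j\le N$, each with coefficient $M/(N+1)$.
- The second lies in $\mathbb R^2$. Its columns are $x_\pm=(\sqrt7/2,\pm1/2)$, with coefficients $p$ and $2p$.

Every column has squared norm 2. The Lasso and each $P_{T,\tau}$ act on the blocks separately. The mean $\theta^{(1)}$ of the first block is the projection of $Me_0$ onto that block's column space.

*The oracle.* The second block makes PCA useless. Unless the range of $P_{T,\tau}$ contains its whole plane, it meets that plane in $\{0\}$ or in the line spanned by $x_+$, $x_-$ or $x_++x_-$. None of these contains $x_++2x_-$. The squared bias is then at least a constant times $p^2$, which is far larger than $M$.

Keeping the whole plane requires $\tau\le1/2$, because $x_+x_+^\top+x_-x_-^\top=\operatorname{diag}(7/2,1/2)$. Any set of columns from the first block has Gram matrix $I+\mathbf 1\mathbf 1^\top$, with all eigenvalues at least 1. So on the first block, the oracle must use ordinary least squares on a subset.

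Suppose this subset has $m$ columns. Within the $m+1$ coordinates they involve, their span is the hyperplane with normal $(1,-1,\dots,-1)$. Its squared distance from $Me_0$ is $M^2/(m+1)$. By Pythagoras and (1),
$$\mathrm{Ideal}\ge\min_{m\ge0}\Big\{m+\frac{M^2}{m+1}\Big\}-\frac{M^2}{N+1}\ge2M-1-o(1).\tag{5}$$

*The Lasso.* On the second block, the residual $r$ satisfies $|\langle x_\pm,r\rangle|\le\lambda$, so $\|r\|\le2\lambda$. This block therefore contributes $O(\log p)=o(a_2)$ to the risk.

On the first block, the fit depends on the response only through its projection onto the column space. We may thus compute it at the response $Me_0+\epsilon$. Let $r_0=M+\epsilon_0-\sum_j\hat\beta_j$, and let $\eta(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. The optimality conditions are $\hat\beta_j=\eta(\epsilon_j+r_0)$. Hence $r_0$ solves
$$h(r_0)=M+\epsilon_0,\qquad\text{where}\quad h(r)=r+\sum_{j=1}^N\eta(\epsilon_j+r).$$
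The function $h$ is strictly increasing.

With probability tending to one,
$$\max_{0\le j\le N}|\epsilon_j|\le\lambda,\qquad\sum_{j=1}^N(\epsilon_j-t)_+\ge(1-\delta/2)a_1,\qquad\sum_{j=1}^N(\epsilon_j-t)_+^2\le(1+\delta)a_2.$$
The first statement follows from a union bound. The other two follow from Chebyshev's inequality, since $a_2/a_1^2\to0$ and $a_4/a_2^2\to0$.

On this event, $\eta(\epsilon_j+r)=(\epsilon_j+r-\lambda)_+$ for all $r\ge0$. Since $\lambda=o(a_1)$, for large $p$ we have
$$h(0)=0\le M+\epsilon_0\le h(\lambda-t).$$
So $0\le r_0\le\lambda-t$, which gives $0\le\hat\beta_j\le(\epsilon_j-t)_+$. The fit $\hat\mu^{(1)}$ on this block then satisfies
$$\|\hat\mu^{(1)}-\theta^{(1)}\|^2\le\|\hat\mu^{(1)}-Me_0\|^2=(\epsilon_0-r_0)^2+\sum_j\hat\beta_j^2\le4\lambda^2+(1+\delta)a_2.$$

This bounds the median of $\|\hat\mu^{(1)}-\theta^{(1)}\|$. That norm is 1-Lipschitz in $\epsilon$, so its variance is at most 1 by the Gaussian Poincaré inequality. Its mean is therefore within 1 of its median. Consequently $R\le(1+\delta+o(1))a_2$. With (5),
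$$\frac{\mathrm{Ideal}}{R}\ge\Big(\frac{1-\delta}{1+\delta}-o(1)\Big)\sqrt{(2-\delta)\log p}.$$
Since $\delta$ is arbitrary, the lower bound in (ii) follows. ∎

**Every other penalty can beat the oracle by a factor approaching $p/2$.**

Suppose that $\rho$ is a multiple of neither $|b|$ nor $b^2$. We first choose two points on the graph of its subdifferential.

The right derivative $\rho'_+$ is not constant on $[0,\infty)$. Take $v$ strictly between $\rho'_+(0)$ and $\sup\rho'_+$. The minimizers of $\rho(x)-vx$ form a nonempty compact interval in $(0,\infty)$. Different values of $v$ give intervals with disjoint interiors, so all but countably many of these intervals are single points. Fix $v>0$ for which the minimizer $b>0$ is unique.

There are also $b'>0$ and $v'>0$ with $v'\in\partial\rho(b')$ and $v'/b'\ne v/b$. Suppose not, and put $c=v/b$. Then $\rho'_+(x)\in\{0,cx\}$ for all $x>0$. By monotonicity, $\rho'_+(x)$ equals $0$ below some $a\ge0$ and $cx$ above it. If $a>0$, the pair $(b',v')=(a,ca/2)$ has the required properties. If $a=0$, then $\rho$ is quadratic. Both cases are contradictions.

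Now set
$$\beta=(b',b,\dots,b),\qquad w=(v',v,\dots,v),\qquad \tilde w_j=(-1)^j\sqrt{(v+v')^2-w_j^2},$$
and let $F=\operatorname{span}(w,\tilde w)$. Then $\beta\notin F$. Indeed, comparing coordinates 2 and 3 rules out any contribution from $\tilde w$, and $\beta$ is not proportional to $w$. Put $d=\min\{b,b',\operatorname{dist}(\beta,F)\}>0$, fix $s\ge\sqrt p/d$, and take
$$X=\begin{pmatrix}\lambda^2w^\top\\ \lambda^2\tilde w^\top\\ sI_p\end{pmatrix}\in\mathbb R^{(p+2)\times p}.$$
The columns have equal norms. We will let $\lambda\to\infty$.

*The oracle.* The smallest eigenvalue of $X^\top X$ is $s^2$, with eigenspace $F^\perp$. Consider any $P_{T,\tau}$ other than the projection onto the whole column space. Its range is $XG$, where the subspace $G$ lies in a coordinate hyperplane or in $F$. Since $\|Xu\|\ge s\|u\|$ for all $u$, its squared bias is at least $s^2d^2\ge p$. Full least squares has risk $p$. So $\mathrm{Ideal}=p$ for every $\lambda$.

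*The penalized estimator.* Write $\Delta=\hat\beta-\beta$ and
$$D(\Delta)=\sum_j\big[\rho(\beta_j+\Delta_j)-\rho(\beta_j)-w_j\Delta_j\big].$$
Every summand is nonnegative. For $j\ge2$, the summand vanishes only at $\Delta_j=0$.

By optimality, $X^\top(\epsilon-X\Delta)=\lambda z$, where $z$ is a subgradient of the penalty at $\hat\beta$. Convexity gives $\langle z,\Delta\rangle\ge D(\Delta)+\langle w,\Delta\rangle$. The first coordinate of $X\Delta$ is $\lambda^2\langle w,\Delta\rangle$, so
$$\|X\Delta\|^2+\lambda D(\Delta)\le\langle\epsilon-e_1/\lambda,\ X\Delta\rangle.\tag{6}$$

Fix $\epsilon$ and put $C=\|\epsilon\|+1$. For $\lambda\ge1$, inequality (6) implies
$$\|X\Delta\|\le C,\qquad\|\Delta\|\le C/s,\qquad|\langle w,\Delta\rangle|\le C/\lambda^2,\qquad D(\Delta)\le C^2/\lambda.$$
As $\lambda\to\infty$, every limit point of $\Delta$ is a zero of $D$ and is orthogonal to $w$. The first property makes coordinates $2,\dots,p$ vanish. The second then makes the first coordinate vanish, since $v'>0$. Thus $\Delta\to0$.

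The last $p$ coordinates of $X\Delta$ therefore tend to zero, and (6) yields
$$\limsup_{\lambda\to\infty}\|X\Delta\|^2\le\epsilon_1^2+\epsilon_2^2.$$
The loss is dominated by the integrable variable $C^2$. Hence $\limsup R\le2$, and $\Gamma_p(\rho)\ge p/2$. ∎

For the elastic net $\rho(x)=|x|+x^2/2$, one can take $(b,v)=(1,2)$ and $(b',v')=(2,3)$. Choosing $T$ and $\tau$ from the data does not help in this example. The loss is always at least $\min\{s^2d^2,\chi^2_p\}$, whose mean tends to $p$ as $s$ grows.

The example also explains why ridge is special. PCA-OLS is accurate here when $\beta$ lies in the leading eigenspace $F$. A strictly convex penalty is accurate when its *subgradient at* $\beta$ lies in $F$. For a quadratic penalty, these are the same condition.

## 4. Conclusion

Among even, convex, coordinatewise penalties, ridge is the only one that least squares on a fixed subset and PCA cutoff can always match within a constant. The Lasso costs $\Theta(\sqrt{\log p})$. For every other penalty, the worst-case cost is $\Theta(p)$.

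The leading constants in (ii) and (iii) remain open. Also, the lower bound in (ii) concerns subspaces that may depend on $\beta$ but not on the noise. We do not know whether a data-dependent subset can always come within a constant factor of the Lasso.

## Appendix A.

**Proof of Lemma 1.** Assume that $m=\|\theta\|>0$ and $R<1/16$, since otherwise there is nothing to prove. Let $u=\theta/m$ and
$$g(x)=\mathbb E\langle u,\hat\mu(xu+\epsilon)\rangle.$$
Since $\hat\mu$ is odd, $g(0)=0$. Let $\psi$ be the derivative of $\langle u,\hat\mu\rangle$ in the direction $u$. By (2), $0\le\psi\le1$ almost everywhere. So $g'(x)=\mathbb E\psi(xu+\epsilon)\in[0,1]$, and
$$|g''(x)|=\big|\mathbb E\big[\langle u,\epsilon\rangle\big(\psi(xu+\epsilon)-\tfrac12\big)\big]\big|\le\tfrac12.$$
Stein's formula gives
$$g'(m)=\mathbb E\big[\langle u,\epsilon\rangle\langle u,\hat\mu-\theta\rangle\big]\le\sqrt R<\tfrac14.$$
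With $m_0=\min\{m,1\}$, the bias in the direction $u$ now gives
$$\sqrt R\ge m-g(m)=\int_0^m(1-g'(x))\,dx\ge\int_0^{m_0}\Big(\frac34-\frac y2\Big)dy\ge\frac{m_0}2.\qquad∎$$

**Proof of Lemma 2.** Every Lasso solution is supported on the columns with $|\langle x_j,Y-\hat\mu\rangle|=\lambda$. By regularity, these are linearly independent. So $\hat\beta$ is unique, and therefore continuous in $Y$. The optimality conditions give
$$\hat\beta_S=(X_S^\top X_S)^{-1}\big(X_S^\top Y-\lambda\operatorname{sign}\hat\beta_S\big).$$
The values of $Y$ with a given sign pattern form a convex set, on which $\hat\beta$ is affine. There are finitely many such sets, so $\hat\beta$ is Lipschitz. Almost every $Y$ is interior to one of them, and there
$$\frac{\partial\hat\beta_S}{\partial Y}=X_S^+,\qquad\frac{\partial\hat\mu}{\partial Y}=P_S,$$
where $X_S^+$ is the pseudoinverse.

*Part (a).* Let $k=\mathbb E|S|$. We may assume $k\ge R$. Stein's formula gives $k=\mathbb E\langle\epsilon,\hat\mu\rangle$, the degrees of freedom identity of Zou et al. (2007). Let $(\hat\mu',S')$ be computed from an independent copy of $Y$, and put $J=S\cup S'$. The vector $\hat\mu-\hat\mu'$ lies in the range of $P_J$, and $\mathbb E\|\hat\mu-\hat\mu'\|^2\le2R$. Hence
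$$k=\mathbb E\langle P_J\epsilon,\hat\mu-\hat\mu'\rangle\le\sqrt{2R\;\mathbb E\|P_J\epsilon\|^2}.\tag{7}$$

We bound the last expectation by a weighted union bound, as is standard in model selection. For a fixed $T$, we have $\mathbb E\exp(\|P_T\epsilon\|^2/4)\le2^{|T|/2}$. With $q=k/p$,
$$\mathbb E\sum_T(q/\sqrt2)^{|T|}\exp\big(\|P_T\epsilon\|^2/4\big)\le(1+q)^p\le e^k.$$
Keep only the term $T=J$ and apply Jensen's inequality. Since $\mathbb E|J|\le2k$,
$$\mathbb E\|P_J\epsilon\|^2\le4k+8k\log(\sqrt2\,p/k)\le8k\log(3p/k)\le8k\ell.$$
Substituting in (7) gives $k\le16\ell R$.

*Part (b).* Put $W=(I+K)^{-1}$ and $A=I-W=K(I+K)^{-1}$. As a function of the coefficients,
$$\frac{\partial A}{\partial\hat\beta_j}=2\hat\beta_j\,Wx_jx_j^\top W.\tag{8}$$
We have $\|\hat\beta_jWx_j\|^2\le\|WKW\|\le1/4$, so this derivative has norm at most $\|x_j\|$. Thus $A$ is a bounded Lipschitz function of $Y$.

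For $i=1,\dots,n$, define
$$f_i=Ae_i,\qquad\xi_i=\langle\epsilon,f_i\rangle-\operatorname{div}f_i.$$
Stein's formula, applied to the vector field $(\hat\mu_i-\theta_i)f_i$, gives
$$\mathbb E[\xi_i(\hat\mu_i-\theta_i)]=\mathbb E\langle P_Se_i,Ae_i\rangle.$$
Since $P_SA=A$, summing over $i$ yields
$$\mathbb E\operatorname{tr}A=\mathbb E\langle\xi,\hat\mu-\theta\rangle\le\sqrt{R\;\mathbb E\|\xi\|^2}.\tag{9}$$

We compute $\mathbb E\|\xi\|^2$ with the second order Stein formula (Bellec and Zhang, 2021, Theorem 2.1). It states that a Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ of the standard normal vector $\epsilon$, with Jacobian $\nabla f$, satisfies
$$\mathbb E\big(\langle\epsilon,f\rangle-\operatorname{div}f\big)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\big[(\nabla f)^2\big].$$

Let $U=X_S\operatorname{diag}(\hat\beta_S)$, so that $U^+=\operatorname{diag}(\hat\beta_S)^{-1}X_S^+$. By (8) and the chain rule, almost everywhere,
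$$\nabla f_i=2\,WU\,D_i\,U^+,\qquad D_i=\operatorname{diag}(U^\top We_i).$$
The matrix $U^+$ can be arbitrarily large, but it cancels in the trace. Indeed $WU=U(I+U^\top U)^{-1}$, so
$$B:=U^+WU=(I+U^\top U)^{-1}$$
has operator norm at most 1. Therefore
$$\operatorname{tr}\big[(\nabla f_i)^2\big]=4\operatorname{tr}\big[(D_iB)^2\big]\le4\|D_iB\|_F^2\le4\|U^\top We_i\|^2.$$
These bounds sum to $4\operatorname{tr}(WKW)=4\operatorname{tr}(A-A^2)$. Also $\sum_i\|f_i\|^2=\operatorname{tr}A^2$. It follows that
$$\mathbb E\|\xi\|^2\le\mathbb E\big[\operatorname{tr}A^2+4\operatorname{tr}(A-A^2)\big]\le4\,\mathbb E\operatorname{tr}A.$$
With (9), this gives $\mathbb E\operatorname{tr}A\le4R$. ∎

**Proof of Equation (4).** Expansion in principal minors gives
$$\sum_T\det(U_T^\top U_T/\alpha)=\det(I+K/\alpha),$$
where the empty determinant is 1. Append a column $v$ to $U$. Adding $v$ to a set $T$ multiplies the corresponding determinant by $\|(I-P_T)v\|^2/\alpha$. Dividing the new sum by the old one,
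$$1+\frac1\alpha\mathbb E_T\|(I-P_T)v\|^2=\frac{\det\big(I+(K+vv^\top)/\alpha\big)}{\det(I+K/\alpha)}=1+v^\top(K+\alpha I)^{-1}v.$$
This holds for every $v$, so $I-\mathbb E_TP_T=\alpha(K+\alpha I)^{-1}$. ∎
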